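# The Entanglement Frontier Returns: Sharp Limits on Exact Deletion of Many Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2026a) show that a linear map that deletes classes from a representation must pay a retain cost, the entanglement frontier. They also show that a gated projection avoids this cost at the price of a small additive leak. We ask whether any map can avoid it while holding probes at chance, as their definition of deletion requires. We work with shared-covariance Gaussian classes, a Bayes head and $M$ retained classes.

If the head errs on each forget class with probability at most $\varepsilon<1/2$, exact deletion is possible with the retain error multiplied by at most $(2+o(1))\,m^{1/3}/(4\pi\log m)^{1/6}$, where $m=M/(1-2\varepsilon)$. Instances with $\varepsilon\to0$ match this factor, including the constant. For every small $\delta>0$, there are instances with head and gate errors at most $M^{-1/3+\delta}$ on which every deleting measurable map has vanishing retain accuracy and pays a $1-o(1)$ fraction of the linear frontier.

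For exponentially many random classes with both rates below channel capacity, we compute the limiting optimal cost off one critical curve. The head's error vanishes throughout this range, yet the optimal cost runs from zero to the whole linear frontier.

## 1 Introduction

Representation-level class unlearning edits the features of a trained classifier so that a new probe cannot recover the forgotten classes. Cai et al. (2026a) formalize the core requirement: no linear probe may tell the $K$ forget classes apart with balanced accuracy above $1/K$. They determine the least damage to the retain logits with which a linear map can achieve this, and call it the entanglement frontier.

Their method, SCOPE, applies a projection through a gate read from the classifier's head. A hard gate with false-positive rate $\alpha_h$ and miss rate $\bar\epsilon$ has retain cost $O(\sqrt{\alpha_h})$ and probe accuracy at most $1/K+\bar\epsilon$. This suggests that the frontier is a limitation of linearity which an accurate head removes.

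The two results use different standards, however. The frontier prices exact deletion, whereas the gate is allowed a leak $\bar\epsilon$. With many classes, as in face or speaker recognition, a small leak can be far above chance. *Can a better nonlinear eraser remove the leak and keep the escape?*

The answer depends on how the head's error compares with the number of classes. We prove three results for shared-covariance Gaussian classes with a Bayes head.

- **A cube-root law.** If the forget-class errors are bounded away from $1/2$ from below, exact deletion need multiply the retain error by only $O(M^{1/3}/\log^{1/6}M)$, whatever the dimension and the number of forget classes (Theorem 1). Instances with vanishing errors match the bound up to $1+o(1)$ (Proposition 1).
- **A frontier that no map escapes.** With head and gate errors as small as $M^{-1/3+\delta}$, a fixed linear map can be asymptotically optimal among all deleting maps, even randomized ones (Theorem 2).
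- **The exact nonlinear frontier for random classes.** For exponentially many independent class means below capacity, we give the limiting optimal cost off one critical curve. Across that curve, the best retain accuracy drops from one to zero (Theorem 3).

The lower bounds of Theorems 2 and 3 survive when probes may beat chance by a growing factor. They do not apply when an additive leak is acceptable, so they are consistent with SCOPE's guarantee.

## 2 Related Work

The closest results are Theorem 1 and Proposition 1 of Cai et al. (2026a), described above. LEACE (Belrose et al. 2023) solves the related least-squares problem for affine concept erasure. Cai, Kim and Joo (2026b) move gated inputs onto randomly chosen retained classes, a device we also use. Their chance-level guarantee assumes that the edited forget distributions coincide, and we determine the cost of making them coincide. Akbari et al. (2026) study the cost of nonlinear erasure empirically. Chowdhury et al. (2025) give information-theoretic limits for groups with disjoint finite supports. Sending overlapping distributions to one law is a simultaneous transport problem (Wang and Zhang 2022), for which Sokolov (2024) treats existence, duality and derandomization. Divol and Gaucher (2024) characterize the two-group scalar case in fair regression. To our knowledge, none of these works determines how the cost grows with the number of classes. We borrow maximal leakage (Issa et al. 2020), the Gaussian testing trade-off as used by Dong et al. (2022), confusion-matrix inversion from label-noise correction (Patrini et al. 2017), and random spherical codes (Shannon 1959). Lemma 3 adapts the normal-cone argument of Nazarov (2003), as presented by Chernozhukov et al. (2017).

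## 3 Theoretical Analysis

The classes split into a forget set $\mathcal F$ of size $K\ge2$ and a retain set $\mathcal R$ of size $M\ge2$. We write $\Phi$ for the standard normal distribution function. All proofs are in the appendix.

**Assumption 1 (Gaussian classes and Bayes head).** Class $j$ has feature law $P_j=\mathcal N(\mu_j,\Sigma)$ on $\mathbb R^d$, with density $p_j$. The means are distinct and $\Sigma\succ0$. The head is the affine classifier $\hat y(z)=\arg\max_jp_j(z)$, with weight rows $w_j=\Sigma^{-1}\mu_j$.

SCOPE's hard gate fires when the largest score $w_j^\top z$ belongs to a forget class. In all our lower-bound instances the biases are equal, so it fires exactly when $\hat y(z)\in\mathcal F$.

**Deletion criterion.** An *eraser* is a possibly randomized measurable map $T:\mathbb R^d\to\mathbb R^d$.

**Definition 1 (Deletion).** An eraser *deletes* if $T(z)$ has the same law under every $P_c$, $c\in\mathcal F$. It *$\lambda$-deletes* if all measurable $\chi_c\ge0$ with $\sum_c\chi_c\le1$ satisfy
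$$\sum_{c\in\mathcal F}\mathbb E_{P_c}\,\chi_c(T(z))\le\lambda. \tag{1}$$

Condition (1) says that no probe has balanced accuracy above $\lambda/K$. A deleting eraser satisfies it with $\lambda=1$.

**Lemma 1 (Linear probes and randomness).** A measurable map holds every affine probe to balanced accuracy at most $1/K$ if and only if it deletes. A deleting eraser with bounded output can be replaced by a deterministic deleting map with the same head error on every class and arbitrarily close retain cost.

So for deterministic maps, Definition 1 agrees with the definition of Cai et al. (2026a).

**Retain cost.** Let $\mathcal D_{\mathcal R}$ be the uniform mixture of the retain classes, and let $W_{\mathcal R}$ hold the retain rows. Following Cai et al., set
$$\mathrm{RC}(T)=\mathbb E_{\mathcal D_{\mathcal R}}\|W_{\mathcal R}(z-T(z))\|^2 .$$
Their frontier $\mathrm{RC}_{\rm lin}$ is the minimum of $\mathrm{RC}$ over deleting linear maps. These are the linear maps that annihilate $\mathcal U_{\mathcal F}=\mathrm{span}\{\mu_c-\mu_{c'}:c,c'\in\mathcal F\}$.

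Logits, costs and deletion are invariant under invertible linear changes of coordinates. Every instance below can therefore be normalized to have the isotropic retain second moment that Cai et al. assume. Retain error and retain accuracy are averages over $\mathcal R$.

**The cube-root law.** For real $m\ge2$, define
$$\tau(m)=\Phi^{-1}(1-1/m),\qquad \Lambda(m)=\sup_{b\ge0}\frac{\Phi(\tau(m)-2b)}{\Phi(-b)}\ge1 .$$

**Theorem 1 (Price of exact deletion).** Under Assumption 1, suppose the head errs on each forget class with probability at most $\varepsilon<1/2$. Then some deleting measurable map $T$ satisfies, for every $r\in\mathcal R$,
$$P_r\big(\hat y(T(z))\ne r\big)\le\Lambda\Big(\frac M{1-2\varepsilon}\Big)\,P_r\big(\hat y(z)\neq r\big).$$
As $m\to\infty$,
$$\Lambda(m)=(2+o(1))\,\frac{m^{1/3}}{(4\pi\log m)^{1/6}} .$$

**Proposition 1 (Sharpness).** For every $M\ge2$ and $b>0$ there are instances of Assumption 1, with $K=M$ and $d=M+1$, that have the following properties.

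1. Both gate error rates equal $\Phi(-b)$, and every class has head error arbitrarily close to $\Phi(-b)$.
2. After any deleting eraser, every classifier has retain error at least $\Phi(\tau(M)-2b)$.
3. Every deleting eraser has $\mathrm{RC}(T)\ge\Phi(\tau(M)-2b)\,\mathrm{RC}_{\rm lin}$.

Hence the factor in Theorem 1 cannot be replaced by any constant below $\Lambda(M)$. The choice $b=2\tau(M)/3$ has $\varepsilon\to0$ and matches Theorem 1 up to $1+o(1)$.

To see where the exponent comes from, consider a forget class at Mahalanobis distance $2b$ from a retain class. The Bayes boundary lies at distance $b$ from the retain mean. After deletion, the forget classes share one distribution over the $M$ retain labels, so a typical label may receive only about $1/M$ of this class. That pulls the boundary back to $2b-\tau$. The error grows by about $\exp\big((b^2-(2b-\tau)^2)/2\big)$, which peaks at $e^{\tau^2/6}\approx M^{1/3}$.

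**Return of the frontier.** By Theorem 1, head errors of $O(M^{-1/3})$ always permit exact deletion with vanishing retain error. Just above this level, nonlinearity can be useless.

**Theorem 2 (No escape).** Fix $\delta\in(0,1/3)$. For all large $M$ there is an instance of Assumption 1, with $K\le2M^{10/9}$ and $d\le2M$, in which the head error of every class and both gate error rates are at most $M^{-1/3+\delta}$. Uniformly over all $M^{\delta/2}$-deleting erasers $T$, every classifier of $T(z)$ has retain accuracy $o(1)$, and
$$\mathrm{RC}(T)\ge(1-o(1))\,\mathrm{RC}_{\rm lin}>0 .$$

**Random classes.** Those instances plant forget classes next to each retain class. The same obstruction appears without planting.

Fix $s\in(0,1)$ and put $\sigma^2=1-s^2$. Let $I(t)=-\frac12\log(1-t^2)$, with $I(\pm1)=\infty$, and let $C=I(s)$ be the channel capacity. Take $K=\lceil e^{dR_f}\rceil$ and $M=\lceil e^{dR_r}\rceil$, with fixed rates $0<R_f,R_r<C$. Draw independent uniform unit vectors $x_j$, and set $P_j=\mathcal N(sx_j,\sigma^2\mathrm{Id}/d)$. The eraser may depend on all the $x_j$.

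Define $\rho\in(0,s)$ by $I(\rho)=R_f$. For $t\in[0,1]$, set
$$H(t)=\min_{\substack{a,b\ge0\\a^2+b^2\le\rho^2}}\Big\{\frac s{\sigma^2}\big(s-ta-\sqrt{1-t^2}\,b\big)+I\big(\sqrt{a^2+b^2}\big)-I(a)\Big\}. \tag{2}$$
This function decreases strictly from $H(0)>C$ to $H(1)=s(s-\rho)/\sigma^2$. Let
$$\gamma_1=\max\{t\in[0,1]:H(t)\ge R_r\},$$
$$\gamma_2=\max\Big\{s\kappa+\sqrt{(\eta^2-s^2)(1-\kappa^2)}:\ \kappa\in[0,1),\ \eta\in[s,1],\ I(\kappa)\le H(\eta)\Big\}.$$

**Theorem 3 (Nonlinear frontier).** In this model, suppose $R_r\ne H(s)$. The following limits hold in probability as $d\to\infty$.

1. The largest head error of any class tends to $0$, and hence so do both gate error rates.
2. The optimal cost over deleting measurable maps satisfies
$$\frac{\inf_T\mathrm{RC}(T)}{\mathrm{RC}_{\rm lin}}\to1-\gamma_*^2,\qquad \gamma_*=\begin{cases}\gamma_1,&R_r<H(s),\\ \min\{\gamma_1,\gamma_2\},&R_r>H(s).\end{cases}$$
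3. The best retain accuracy over deleting maps and classifiers tends to $1$ if $R_r<H(s)$, and to $0$ if $R_r>H(s)$.

The impossibility statements also hold for randomized $e^{o(d)}$-deleting erasers.

There are thus three phases.

| Retain rate | Limiting cost relative to the frontier | Best retain accuracy |
|---|---|---|
| $R_r\le H(1)$ | $0$ | $1$ |
| $H(1)<R_r<H(s)$ | in $(0,\sigma^2)$ | $1$ |
| $H(s)<R_r$ | above $\sigma^2$ | $0$ |

As both rates approach $C$, the relative cost tends to $1$.

## 4 Erasure by Trimming and Completion

Both upper bounds use the same two steps. The eraser first releases useful outputs on inputs where no forget class contributes too much. It then uses the remaining inputs to fill every forget class up to a common output law. Let $\hat c(z)$ denote the most likely forget class.

**Lemma 2 (Completion).** Suppose the head errs on each forget class with probability at most $\varepsilon<1/2$. Let $k(z,\cdot)$ be a sub-probability kernel that vanishes when $\hat y(z)\in\mathcal F$. Suppose some probability measure $\pi$ satisfies
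$$f_c:=\int k(z,\cdot)\,P_c(dz)\le(1-2\varepsilon)\pi\qquad\text{for all }c\in\mathcal F.$$
Then there are probability measures $\nu_c\ll\pi$ such that the eraser $k(z,\cdot)+(1-k(z,\mathbb R^d))\,\nu_{\hat c(z)}$ has output law $\pi$ on every forget class.

**Trimming.** For Theorem 1 we move the facets of each retain decision region inward. A union bound over the facets could lose a factor that depends on $K$. The next lemma avoids that loss.

**Lemma 3 (Moving facets).** Let $g$ be a standard Gaussian vector, let $u_1,\dots,u_n$ be unit vectors, and let $\Lambda\ge1$. If $\Phi(-b_i')\le\Lambda\Phi(-b_i)$ for all $i$, then
$$\Pr[\exists i:\langle g,u_i\rangle>b_i']\le\Lambda\,\Pr[\exists i:\langle g,u_i\rangle>b_i].$$

**Algorithm 1 (Trim and complete).** The inputs are the head, the forget-class laws and $\varepsilon$. Inner products and norms are those of $\Sigma^{-1}$.

1. Set $\mu_r=\Sigma w_r$ for $r\in\mathcal R$, and $\tau=\tau(M/(1-2\varepsilon))$.
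2. Let $A_r$ be the set of $z$ with $\hat y(z)=r$ and $\langle z-\mu_c,\mu_r-\mu_c\rangle\ge\tau\|\mu_r-\mu_c\|$ for all $c\in\mathcal F$.
3. Set $V_{cr}=1/M-P_c(A_r)$ and $N_{cc'}=P_c(z\notin\bigcup_rA_r,\ \hat c(z)=c')$.
4. If $z\in A_r$, output $\mu_r$. If $z$ lies in no $A_r$, draw $r$ from row $\hat c(z)$ of $N^{-1}V$ and output $\mu_r$.

The algorithm uses no retain data. It is a population construction that needs exact Gaussian probabilities, and we make no finite-sample or running-time claim.

## 5 Numerical Examples

These numbers are evaluations of the bounds; we ran no experiments. The table gives $\Phi(\tau(M)-2b)$ from Proposition 1, rounded down. On those instances, each entry is a lower bound on both the retain error and the fraction of the frontier paid by any deleting eraser.

| Gate error | $M=10^2$ | $M=10^4$ | $M=10^6$ |
|---|---|---|---|
| 5% | 16% | 66% | 92% |
| 1% | 1% | 17% | 54% |

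For random classes, take $s^2=1/2$ and $R_f=R_r=0.3$, which is below $C\approx0.347$. The point $(a,b)=(0.45,0.49)$ in (2) gives $H(0.4)<0.3$. In the limit the original head is perfect. Yet every deleting eraser has zero retain accuracy and pays more than 84% of the linear frontier.

## 6 Conclusion

For Gaussian classes with a Bayes head, an accurate gate does not by itself make exact deletion cheap. The worst-case threshold for keeping retain accuracy is a head error of $M^{-1/3+o(1)}$, and above it the linear frontier can bind every measurable map. Exponentially many random classes show the same effect near capacity. How close learned representations come to these regimes is an empirical question that we leave open.

## Appendix A: Proofs of the Lemmas

**Lemma 1.** Equal laws give every probe balanced accuracy $1/K$.

Conversely, fix $c\ne c'$ and a vector $v$. Let $t$ be any value that is not an atom of $\langle v,T(z)\rangle$ under either class. Give $c$ the score $\langle v,\cdot\rangle-t$, give $c'$ its negative, and give every other class the score $-1$. The bound on this probe reads
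$$P_c(\langle v,T(z)\rangle>t)\le P_{c'}(\langle v,T(z)\rangle>t).$$
Exchanging $c$ and $c'$ gives equality. The laws then agree by the Cramér–Wold theorem.

For the second claim, partition the output range into finitely many cells of small diameter, each inside one decision region of $\hat y$. Round each cell to one of its points $y_l$. This preserves deletion and predictions, and changes the cost arbitrarily little. Let $k_l(z)$ be the probability of output $y_l$.

The theorem of Dvoretzky, Wald and Wolfowitz (1951) states that, for finitely many finite atomless measures $m_i$, there is a measurable partition $(E_l)$ with $m_i(E_l)=\int k_l\,dm_i$ for all $i$ and $l$. Apply it to all the $P_j$ and all the measures $\|W_{\mathcal R}(z-y_l)\|^2\,\mathcal D_{\mathcal R}(dz)$. The map equal to $y_l$ on $E_l$ has the same output laws and cost as the rounded eraser. ∎

**Lemma 2.** Let $N_{cc'}=\mathbb E_{P_c}[(1-k(z,\mathbb R^d))\mathbf 1\{\hat c(z)=c'\}]$. The diagonal entries are at least $1-\varepsilon$, and the off-diagonal entries of each row sum to at most $\varepsilon$. So $N$ is strictly diagonally dominant and hence invertible.

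Put $v_c(y)=1-\frac{df_c}{d\pi}(y)\in[2\varepsilon,1]$ and $n(y)=N^{-1}v(y)$. We claim that $n(y)\ge0$. Otherwise let $-t<0$ be its least entry, and let $B$ be the positive part of its largest entry. The corresponding rows of $Nn=v$ give
$$(1-\varepsilon)B\le1+\varepsilon t,\qquad 2\varepsilon\le-(1-\varepsilon)t+\varepsilon B .$$
Since $\varepsilon^2<(1-\varepsilon)^2$, these imply $2\varepsilon<\varepsilon/(1-\varepsilon)$, which is false.

Also $\int v\,d\pi=N\mathbf 1$, so $\int n\,d\pi=\mathbf 1$. Each $\nu_c=n_c\pi$ is therefore a probability measure. The output law of class $c$ is $f_c+(Nn)_c\,\pi=\pi$. ∎

**Lemma 3.** Put $q_i=\Phi(-b_i)$. The claim is trivial if some $\Lambda q_i\ge1$. Otherwise, for $t\in[1,\Lambda]$, define
$$h_i(t)=-\Phi^{-1}(tq_i),\qquad V_t=\{x:\langle x,u_i\rangle\le h_i(t)\ \forall i\},\qquad G(t)=\Pr[g\notin V_t].$$
Since $b_i'\ge h_i(\Lambda)$, it suffices to show $G(\Lambda)\le\Lambda G(1)$. After dropping redundant constraints, we may assume that the $u_i$ are distinct.

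The variables $U_i=\Phi(-\langle g,u_i\rangle)$ are uniform, and $G(t)=\Pr[\min_iU_i/q_i<t]$. The minimizer is almost surely unique. Conditioning on $U_i$ shows that $G$ is absolutely continuous, with
$$G'(t)=\sum_iq_i\,\theta_i(t),\qquad\theta_i(t)=\Pr\big[g-\langle g,u_i\rangle u_i+h_i(t)u_i\in V_t\big].$$

Now consider the sets
$$\{x+au_i:\ x\in V_t,\ \langle x,u_i\rangle=h_i(t),\ a>0\}.$$
They lie outside $V_t$. They are disjoint, because $x$ is the unique nearest point of $V_t$ to $x+au_i$, and this determines $u_i$. The $i$th set has Gaussian measure $tq_i\theta_i(t)$. Hence $tG'(t)\le G(t)$ almost everywhere, so $G(t)/t$ is nonincreasing. ∎

## Appendix B: Proof of Theorem 1

Whiten so that $\Sigma=\mathrm{Id}$. Let $m=M/(1-2\varepsilon)$ and $\tau=\tau(m)$, and take the sets $A_r$ of Algorithm 1.

The constraint indexed by $c$ gives $P_c(A_r)\le\Phi(-\tau)=(1-2\varepsilon)/M$. Apply Lemma 2 with $\pi$ uniform on the retain means, and with $k(z,\cdot)$ the point mass at $\mu_r$ on $A_r$ and zero elsewhere. The resulting eraser is Algorithm 1, and it deletes. Since $\hat y(\mu_r)=r$, its error on class $r$ is at most $P_r(A_r^c)$.

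Put $b_j=\|\mu_j-\mu_r\|/2$ and $u_j=(\mu_j-\mu_r)/(2b_j)$. Up to a null set, the decision region of $r$ is $\{\langle z-\mu_r,u_j\rangle\le b_j\ \forall j\ne r\}$. The set $A_r$ is obtained by replacing $b_c$ with $\min\{b_c,2b_c-\tau\}$ for each $c\in\mathcal F$. Each tail probability grows by a factor of at most $\Lambda(m)$. Lemma 3 gives the error bound, and Lemma 1 makes the map deterministic.

For the asymptotics, let $Q(x)=\Phi(-x)/\Phi'(x)$ be the Mills ratio. If $b\le\tau/2$, the ratio defining $\Lambda$ is at most $1/\Phi(-\tau/2)=O(\tau e^{\tau^2/8})$. If $b\ge\tau/2$, it equals
$$\exp\Big(\frac{\tau^2}6-\frac32\Big(b-\frac{2\tau}3\Big)^2\Big)\,\frac{Q(2b-\tau)}{Q(b)} .$$
The last quotient is $O(1+b)$. Because $Q(x)\sim1/x$, it tends to $2$ uniformly on $|b-2\tau/3|\le\sqrt\tau$. Hence $\Lambda(m)\sim2e^{\tau^2/6}$, and $b=2\tau/3$ attains this asymptotically. Finally, $\Phi(-\tau)=1/m$ gives $e^{\tau^2/2}\sim m/\sqrt{4\pi\log m}$. ∎

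## Appendix C: Proofs of Proposition 1 and Theorem 2

**The instances.** In $\mathbb R^M\times\mathbb R^n$, take $\Sigma=\mathrm{Id}$ and
$$\mu_r=(Le_r,\ b\mathbf 1),\qquad\mu_{r,i}=(Le_r,\ b\mathbf 1-2be_i)\qquad(r\le M,\ i\le n).$$
The $\mu_r$ are retained and the $K=Mn$ classes $\mu_{r,i}$ are forgotten. All means have the same norm.

The gate fires exactly when some coordinate of the second block is negative. The head is correct if the right coordinate of the first block is largest and no coordinate of the second block changes sign. So every class has head error at most $n\Phi(-b)+M\Phi(-L/\sqrt2)$.

**From accuracy to cost.** Let $J$ be the retain label, and let $A$ be the best accuracy of predicting $J$ from $T(z)$. The least mean squared error of estimating $e_J$ from $T(z)$ is
$$1-\mathbb E\sum_r\Pr[J=r\mid T(z)]^2\ge1-A .$$

Let $\Pi$ take the first block of a vector and subtract its coordinate average. Then $\|W_{\mathcal R}v\|\ge L\|\Pi v\|$ for every $v$. Also, $\Pi z$ equals $L(e_J-\mathbf 1/M)$ plus noise with second moment $M-1$. By the triangle inequality in $L^2$,
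$$\sqrt{\mathrm{RC}(T)}\ge L\big(L\sqrt{1-A}-\sqrt M\big). \tag{3}$$

The space $\mathcal U_{\mathcal F}$ consists of the vectors whose two blocks each sum to zero. Projecting it out costs $L^2\,\mathbb E\|\Pi z\|^2$, so
$$\mathrm{RC}_{\rm lin}\le L^2\big(L^2(1-1/M)+M\big). \tag{4}$$

**Proposition 1.** Take $n=1$. Both gate error rates equal $\Phi(-b)$, and the head errors tend to $\Phi(-b)$ as $L\to\infty$.

For a deleting $T$ and a classifier $\psi$, let $a_r=P_r(\psi(T(z))=r)$. The Neyman–Pearson lemma gives
$$P_{r,1}(\psi(T(z))=r)\ge\Phi(\Phi^{-1}(a_r)-2b).$$
By (1), the left sides sum to at most $1$. The right side is convex in $a_r$, because its derivative $\exp(2b\Phi^{-1}(a_r)-2b^2)$ is increasing. Jensen's inequality gives $\Phi(\Phi^{-1}(A)-2b)\le1/M$, that is, $1-A\ge\Phi(\tau(M)-2b)$. For large $L$, the cost bound follows from (3) and (4), using the slack $1-1/M$. ∎

**Theorem 2.** Take $n=\lceil M^{1/9}\rceil$, $L=M$ and $b=(\frac23-\frac\delta2)\sqrt{2\log M}$. Then
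$$n\Phi(-b)\le\tfrac n2e^{-b^2/2}\le M^{-1/3+2\delta/3},$$
which gives the stated error rates.

Under $P_r$, write the second block as $b\mathbf 1-\xi$ with $\xi$ standard Gaussian. Then $p_{r,i}/p_r=\exp(2b\xi_i-2b^2)$. Since $b/2\le(1-3\delta/4)\sqrt{2\log n}$, the event $\max_i\xi_i\ge b/2$ has probability $1-o(1)$. On this event,
$$\sum_i\frac{p_{r,i}}{p_r}\ge e^{-b^2}\ge M^{-8/9+\delta}.$$

Let $\psi$ be an optimal retain classifier. Apply (1) with $\chi_{r,i}=\mathbf 1\{\psi=r\}/n$:
$$M^{\delta/2}\ge\frac1n\sum_r\mathbb E_{P_r}\Big[\mathbf 1\{\psi(T(z))=r\}\sum_i\frac{p_{r,i}}{p_r}\Big]\ge\frac{M^\delta}2\,(A-o(1)).$$
So $A=o(1)$. Now (3) gives $\mathrm{RC}(T)\ge(1-o(1))L^4$, in particular for deleting linear maps, and (4) gives $\mathrm{RC}_{\rm lin}\le(1+o(1))L^4$. ∎

## Appendix D: Proof of Theorem 3

### D.1 The variational problem

The function $H$ is jointly continuous in $(\rho,t)$. Its value at $t=1$ is attained at $(a,b)=(\rho,0)$. We have $H(0)>C$ because $I(\sqrt{a^2+b^2})-I(a)\ge I(b)$, $I$ is strictly convex, $I'(s)=s/\sigma^2$ and $b<s$.

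To prove strict monotonicity, write $t=\cos\phi_0$ and a minimizer as $(\varrho\cos\phi,\varrho\sin\phi)$. Here $\varrho>0$, since the linear term dominates near the origin. The objective is
$$\frac s{\sigma^2}\big(s-\varrho\cos(\phi-\phi_0)\big)+I(\varrho)-I(\varrho\cos\phi).$$
If $\phi_0$ decreases by $\Delta>0$, replace $\phi$ with $(\phi-\Delta)_+$. No term increases. The last term strictly decreases if $\phi>0$, and the first does if $\phi=0$.

The same argument applies at $\rho=s$, where $H(0)=C$. By continuity, $\gamma_1\to0$ as both rates tend to $C$.

For $(\kappa,\beta)\in[-1,1]\times[-\sigma,\sigma]$, put $\gamma=s\kappa+\beta\sqrt{1-\kappa^2}$ and $\eta=\sqrt{s^2+\beta^2}$. Call the pair *admissible* if
$$H(|\gamma|)\ge R_r\quad\text{and}\quad H(\eta)\ge\min\{R_r,I(\kappa)\}. \tag{5}$$
Admissible pairs have $|\gamma|\le\gamma_*$. Indeed, the first condition gives $|\gamma|\le\gamma_1$. When $R_r>H(s)$, the second forces $I(\kappa)\le H(\eta)$, and so $|\gamma|\le\gamma_2$.

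Conversely, $\gamma_*$ is approached by pairs with $0\le\kappa<1$ and $0\le\beta<\sigma$ that satisfy both inequalities strictly.

- If $R_r<H(s)$, take $\eta\in(s,\gamma_1)$ and $\kappa=s/\eta$. Then $\gamma=\eta$ and $\kappa>s$.
- If $R_r>H(s)$, scale a nonnegative pair attaining $\gamma_2$ by a factor in $(0,1)$. The second inequality becomes strict. By continuity $\gamma$ takes every value in $(0,\gamma_*)$, and at those values the first inequality is strict too.

### D.2 Typical configurations

Let $\omega$ be the uniform law on the sphere. For $l\le3$, the projection $p$ of an $\omega$-random vector onto an $l$-dimensional subspace has density $\Theta(d^{l/2})(1-\|p\|^2)^{(d-l-2)/2}$. Therefore
$$\omega\{\|p\|\ge t\}\le d^{O(1)}e^{-dI(t)},\qquad\omega\{p_1\ge a,\ p_2\ge b\}\ge e^{-dI(\sqrt{a^2+b^2})-o(d)}. \tag{6}$$
The first bound is uniform for $t$ bounded away from $1$. The second holds for fixed $a,b\ge0$ with $a^2+b^2<1$.

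The following three properties hold with probability tending to one.

**Counts.** For every intersection $B$ of at most four halfspaces,
$$\tfrac12K\omega(B)-d^3\le\#\{c\in\mathcal F:x_c\in B\}\le2K\omega(B)+d^3, \tag{7}$$
and likewise for $\mathcal R$ with $M$ in place of $K$.

This follows from the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1). For the empirical measure $\omega_n$ of $n$ samples and a class with shatter function $\mathbb S$, it states that with probability at least $1-2\xi$, uniformly in $B$,
$$|\omega_n(B)-\omega(B)|^2\le\frac4n\max\{\omega_n(B),\omega(B)\}\,\log\frac{4\,\mathbb S(2n)}\xi .$$
Here $\log\mathbb S(2n)=O(d\log n)=O(d^2)$, and we take $\xi=1/d$.

**Head errors.** By (6) and a union bound, there is a constant $t_0<1$ that bounds all $\langle x_i,x_j\rangle$, $i\ne j$, with high probability. Choose $s'\in(0,s)$ with $I(s')>\max\{R_f,R_r\}$. Under $P_j$, the event $G_j=\{\langle x_j,z\rangle\ge s'\|z\|\}$ has probability $1-o(1)$. Given $x_j$, the variables
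$$X_i=\mathbf 1\{\langle x_i,x_j\rangle\le t_0\}\;P_j\big(G_j,\ \langle x_i,z\rangle\ge\langle x_j,z\rangle\big),\qquad i\ne j,$$
are independent.

For some $c_0>0$, a Gaussian tail bound gives $X_i\le e^{-c_0d}$, and (6) gives $\mathbb E\sum_iX_i\le e^{-c_0d}$. Using $e^u\le1+2u$ on $[0,1]$, we get $\mathbb E\exp(e^{c_0d}\sum_iX_i)\le e^2$. Hence
$$\Pr\Big[\sum_iX_i\ge1/d\Big]\le\exp(2-e^{c_0d}/d).$$
A union bound over $j$ proves part 1 of the theorem.

**Cost.** By Chebyshev's inequality, $\frac dM\sum_rx_rx_r^\top-\mathrm{Id}$ tends to zero in Frobenius norm. Almost surely $\mathcal U_{\mathcal F}=\mathbb R^d$ for large $d$, so the only deleting linear map is zero. Since $\mathbb E\|z\|^2=1$, uniformly in $T$,
$$\mathrm{RC}(T)/\mathrm{RC}_{\rm lin}=(1+o(1))\,\mathbb E_{\mathcal D_{\mathcal R}}\|z-T(z)\|^2. \tag{8}$$

### D.3 Lower bound

Fix configurations with these properties, and let $T$ be $\lambda$-deleting with $\lambda=e^{o(d)}$. Draw $J$ uniformly from $\mathcal R$ and $z\sim P_J$. With probability $1-o(1)$, the pair $(J,z)$ is *typical*, meaning that
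$$\|z\|=1+o(1),\qquad\langle x_J,z\rangle=s+o(1),\qquad\sum_{r\in\mathcal R}p_r(z)\le2p_J(z).$$
The last property holds because the Bayes error among the retain classes vanishes.

Let $y=T(z)/\|T(z)\|$, with a fixed unit vector in its place when $T(z)=0$. For each $r$, write $y=\kappa_rx_r+\sqrt{1-\kappa_r^2}\,y_r$, where $y_r\perp x_r$ is a unit vector depending measurably on $y$. Put $\hat\kappa=\kappa_J$ and $\hat\beta=\langle z,y_J\rangle$. On typical pairs,
$$|\hat\beta|\le\sigma+o(1),\qquad\langle y,z\rangle=s\hat\kappa+\hat\beta\sqrt{1-\hat\kappa^2}+o(1).$$

**A probe that guesses inside a cap.** Fix $t\in[0,1]$ and $\xi>0$. Choose $(a,b)$ within $\xi/2$ of the minimum in (2), with $a^2+b^2<\rho^2$. For a unit vector $v$, let $B(v)=\{c\in\mathcal F:\langle x_c,v\rangle\ge a\}$. We claim that, for large $d$,
$$\frac1{|B(v)|}\sum_{c\in B(v)}\frac{p_c(z)}{p_J(z)}\ge e^{-d(H(t)+\xi)} \tag{9}$$
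for every $v$ and every typical $(J,z)$ with $\langle v,z\rangle$ in a small fixed neighborhood of $t$.

Let $v'\perp v$ be a unit vector along the component of $z$ orthogonal to $v$. By (6) and (7), $B(v)$ is nonempty, and the fraction of its members with $\langle x_c,v'\rangle\ge b$ is at least
$$\exp\big(-d\,[I(\sqrt{a^2+b^2})-I(a)]-o(d)\big).$$
Each such member has $\langle x_c,z\rangle\ge a\langle v,z\rangle+b\langle v',z\rangle$ when $\langle v,z\rangle\ge0$. Otherwise $t=0$, and the inequality fails by at most the small quantity $|\langle v,z\rangle|$. Since $\log(p_c/p_J)=\frac{ds}{\sigma^2}\langle x_c-x_J,z\rangle$, the claim follows.

**Inadmissible pairs are rare.** Fix an inadmissible $(\kappa,\beta)$. Let $E$ be the event that $(J,z)$ is typical and $(\hat\kappa,\hat\beta)$ lies in a sufficiently small fixed neighborhood of $(\kappa,\beta)$. We show that $\Pr[E]\to0$, uniformly in $T$.

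*Case 1: $H(|\gamma|)<R_r$.* Let $v=\pm y$, with the sign of $\gamma$, and let $(\chi_c)$ be uniform on $B(v)$. Change measure in (1) to the retain mixture, whose density on $E$ is at most $2p_J/M$. By (9),
$$\lambda\ge\tfrac M2\,e^{-d(H(|\gamma|)+\xi)}\Pr[E].$$

*Case 2: $H(\eta)<\min\{R_r,I(\kappa)\}$.* Choose $\kappa_0\in(0,|\kappa|)$ with $I(\kappa_0)>H(\eta)$. By (7), for every $y$ the list $\mathcal L(y)=\{r:|\kappa_r|\ge\kappa_0\}$ has size at most
$$\ell=\exp\big(d(R_r-I(\kappa_0))_++o(d)\big).$$
Put $v_r=(sx_r+\beta y_r)/\eta$ and
$$\chi_c=\frac1\ell\sum_{r\in\mathcal L(y)}\frac{\mathbf 1\{c\in B(v_r)\}}{|B(v_r)|}.$$
These weights depend only on $y$ and sum to at most one. On $E$, we have $J\in\mathcal L(y)$, and $\langle v_J,z\rangle$ is close to $\eta$. In the $r$th term of (1), change measure from $P_c$ to $P_r$. By (9),
$$\lambda\ge\tfrac M\ell\,e^{-d(H(\eta)+\xi)}\Pr[E],\qquad \tfrac M\ell=e^{d\min\{R_r,I(\kappa_0)\}-o(d)}.$$

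In both cases, for small $\xi$, the coefficient of $\Pr[E]$ is exponentially large. So $\Pr[E]\to0$.

**Cost and accuracy.** For any $\xi'>0$, the pairs with $|\gamma|\ge\gamma_*+\xi'$ form a compact set of inadmissible pairs. A finite cover shows that $|\langle y,z\rangle|\le\gamma_*+2\xi'$ with probability $1-o(1)$. Since $\|z-T(z)\|^2\ge\|z\|^2-\langle y,z\rangle^2$, equation (8) gives the lower bound in part 2.

If $R_r>H(s)$, every pair with $\kappa=1$ is inadmissible. For any classifier $\psi$, apply the argument to the eraser $z\mapsto x_{\psi(T(z))}$, which also $\lambda$-deletes. A correct prediction has $\hat\kappa=1$, so the retain accuracy tends to zero.

### D.4 Upper bound

Fix a strictly admissible pair from D.1, with $\gamma>0$. Put $\zeta=\sqrt{1-\eta^2}>0$ and $\delta=d^{-1/4}$. All $o(\cdot)$ terms below are uniform in $c$, $r$ and $y$.

**The release.** For each $r\in\mathcal R$, define the following experiment on an input $z$.

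1. Let $e$ be the unit vector along $z-\langle z,x_r\rangle x_r$.
2. Draw $g$ uniformly among the unit vectors orthogonal to $x_r$ with $\langle g,e\rangle=\beta/\sigma$. Define $g'$ by $\sigma e=\beta g+\zeta g'$.
3. Independently draw $\kappa'$ as one coordinate of an $\omega$-random vector, conditioned to lie in $[\kappa,\kappa+\delta]$. Set $y=\kappa'x_r+\sqrt{1-\kappa'^2}\,g$.

Under $P_r$, rotation invariance makes $(g,g')$ a uniform orthonormal pair in $x_r^\perp$. So $y$ is uniform on the slab $S_r=\{y:\kappa\le\langle y,x_r\rangle\le\kappa+\delta\}$ of the sphere, and $\omega(S_r)=e^{-dI(\kappa)+o(d)}$. Given $y$, the vector $g'$ is uniform on the unit sphere of $\{x_r,y\}^\perp$.

*Accept* the outcome if all of the following hold:

- $\hat y(z)=r$;
- $z$ is within $\delta$ of the unit vector $z_0=sx_r+\beta g+\zeta g'$;
- every $x_c$, $c\in\mathcal F$, has a projection of norm at most $\rho+\delta$ onto $\mathrm{span}(x_r,g,g')$.

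Under $P_r$, the first two conditions hold with probability $1-o(1)$. Averaged over the forget directions, the third fails with probability at most $d^{O(1)}Ke^{-dI(\rho+\delta)}=o(1)$. By Markov's inequality, with high probability over the configuration, the acceptance probability averaged over $r$ is $1-o(1)$.

Let $k$ be the sub-probability kernel that runs the experiment for $r=\hat y(z)$ when $\hat y(z)\in\mathcal R$, and releases $y$ on acceptance. The measure $f_c$ of Lemma 2 has $\omega$-density
$$f_c(y)=e^{dI(\kappa)+o(d)}\sum_{r:\,y\in S_r}m_r,\qquad m_r=\mathbb E_{P_r}\Big[\frac{p_c(z)}{p_r(z)}\mathbf 1\{\text{accept}\}\,\Big|\,y\Big]. \tag{10}$$

**Bounding one term.** Fix $c$ and $y$. Let $a\le a_r\le\varrho$ be the norms of the projections of $x_c$ onto $\mathrm{span}(y)$, $\mathrm{span}(x_r,y)$ and $\mathrm{span}(x_r,y,g')$. Only $\varrho$ is random given $y$, and acceptance requires $\varrho\le\rho+\delta$. For $a_r\le t\le\rho+\delta$, applying (6) to $g'$ gives
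$$\Pr[\varrho\ge t\mid y]\le e^{-d(I(t)-I(a_r))+o(d)}.$$

The projection of $z_0$ onto $\mathrm{span}(x_r,y)$ has norm $\eta$, and $\langle z_0,y\rangle=\gamma+o(1)$. On acceptance, Cauchy–Schwarz therefore gives
$$\langle x_c,z\rangle\le\min\Big\{\eta a_r+\zeta\sqrt{\varrho^2-a_r^2},\ \ \gamma a+\sqrt{1-\gamma^2}\sqrt{\varrho^2-a^2}\Big\}+o(1).$$
Also $\log(p_c/p_r)=\frac{ds}{\sigma^2}(\langle x_c,z\rangle-s)+o(d)$. Split the range of $\varrho$ into intervals of length $\delta$, and compare each of the two bounds with (2). This gives
$$m_r\le\exp\Big(-d\max\big\{H(\eta),\ H(\gamma)+I(a)-I(a_r)\big\}+o(d)\Big). \tag{11}$$

**Counting the terms.** Group the indices in (10) by $\langle x_r,x_c\rangle$, using $O(1/\delta)$ intervals of length $\delta$. The directions in one group lie in an intersection $B$ of four halfspaces. Since $\kappa<1$, the value $a_r$ varies by $o(1)$ as $x_r$ ranges over $B$. Only groups with $a_r\le\rho+o(1)$ contribute.

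For a unit vector $x\in B$, let $p$ be its projection onto $\mathrm{span}(y,x_c)$. Computing the Gram determinant of $(x,y,x_c)$ in two orders gives
$$(1-a^2)(1-\|p\|^2)=(1-\kappa^2)(1-a_r^2)+o(1).$$
By (6) and (7), the group has at most
$$\exp\big(d\,[R_r-I(\kappa)-I(a_r)+I(a)]+o(d)\big)+d^3$$
members. Use the second bound in (11) with the first summand, and the first bound with the second summand. Then
$$f_c(y)\le e^{d(R_r-H(\gamma))+o(d)}+\mathbf 1\Big\{y\in\bigcup_rS_r\Big\}\,e^{d(I(\kappa)-H(\eta))+o(d)}. \tag{12}$$

**Completion.** Let $\pi=\frac12\omega+\frac1{2M}\sum_r\omega(\cdot\mid S_r)$. Its density is at least $1/2$ everywhere, and at least $e^{d(I(\kappa)-R_r)_+-o(d)}$ on $\bigcup_rS_r$. Both inequalities in (5) are strict, so (12) gives $f_c\le\pi/2$ for all $c$ and large $d$.

Lemma 2 with $\varepsilon=1/4$ now gives a deleting eraser with unit-norm outputs. Multiply its output by $\gamma$. On acceptance $\langle z,y\rangle=\gamma+o(1)$, and rejection has vanishing retain probability. Hence
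$$\mathbb E_{\mathcal D_{\mathcal R}}\|z-\gamma y\|^2\to1-\gamma^2 .$$
Lemma 1 makes the map deterministic. Letting $\gamma\uparrow\gamma_*$ and using (8) completes part 2.

Finally, if $R_r<H(s)$, the chosen pair has $\kappa>s$. In the $r$th experiment under $P_r$, the vector $y$ is independent of the other class directions. By (6), all of them have inner product below $s$ with $y$, with probability $1-o(1)$. When this holds and the outcome is accepted, the head predicts $r$. Markov's inequality over the configuration completes part 3. ∎
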